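# The Price of Blocking in Online Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear MDPs with adversarial costs, unknown dynamics and bandit feedback, when the learner must divide its $K$ episodes into at most $J$ blocks and play a single policy in each. We determine the minimax regret up to logarithmic factors and powers of the horizon. With deterministic block boundaries it is $\sqrt{dK}+K/\sqrt J$, where $d$ is the feature dimension. With boundaries drawn at random before the interaction begins, it drops to $\sqrt{dK}+K/J$, and choosing them from the data gives no further gain. The second rate is attained with high probability by a polynomial-time policy optimization algorithm. In particular, about $\sqrt{K/d}$ policies are necessary and sufficient to match a learner that may change its policy in every episode.

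## 1 Introduction

Reinforcement learning agents often run one policy for many episodes before updating it. Deploying a policy can be expensive, and a policy that is held fixed produces identically distributed trajectories, which are convenient for estimation. When costs are stationary, such blocking is known to be almost harmless (Bai et al., 2019; Wang et al., 2021). When costs are adversarial, an agent that holds still appears easy to exploit.

This tension has shaped the study of adversarial linear MDPs with bandit feedback, which began with Luo et al. (2021). The algorithm of Sherman, Koren and Mansour (2023) holds each policy for about $K^{4/7}$ episodes and splits every block into two equal halves. Its regret is $\widetilde O(K^{6/7})$, and becomes $\widetilde O(K^{2/3})$ when a simulator replaces the blocks. Liu et al. (2024) reduced the efficient rate to $\widetilde O(K^{3/4})$. Efficient $\widetilde O(\sqrt K)$ regret was recently obtained by Liu et al. (2026), Kulkarni et al. (2026) and Levy et al. (2026), in a model with no budget on policy changes. Kulkarni et al. explicitly set out to avoid freezing the policy.

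We ask how much regret is really due to blocking. *If only $J$ policies may be deployed, what is the best achievable regret, and where should the blocks be cut?* It turns out that long blocks are cheap, provided that their endpoints are unpredictable.

**Contributions.** We prove the following against an oblivious adversary. In this summary we suppress powers of the horizon $H$ and logarithmic factors, including the logarithm of the number of actions.

- With random boundaries that are independent of the data, an efficient algorithm has regret $\sqrt{dK}+K/J$ with high probability (Theorem 1).
- With deterministic boundaries, a variant has expected regret $\sqrt{dK}+K/\sqrt J$ (Theorem 2).
- Both rates are optimal, even when the dynamics are known. The first remains optimal when the learner sees each episode at once and may switch whenever it likes (Theorem 3).

At the budget $J=K^{3/7}$ of Sherman et al., the best deterministic schedule therefore has regret $K^{11/14}$, while a random one has regret $K^{4/7}$. We are not aware of an earlier algorithm with $\widetilde O(\sqrt K)$ regret and $K^{1-\Omega(1)}$ policies under adversarial bandit feedback, even for multi-armed bandits.

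Our leading term is $\widetilde O(H^{7/2}\sqrt{dK})$. It has smaller dependence on $d$, and larger dependence on $H$, than the unconstrained bounds $\widetilde O(d^2H^{5/2}\sqrt K)$ of Kulkarni et al. and $\widetilde O((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$ of Levy et al. We do not determine the optimal dependence on $H$.

**Overview of techniques.** The algorithm maintains *virtual* policies $\pi^1,\pi^2,\dots$ that change slowly and are updated after every episode. In a phase of $N$ episodes, it plays $\pi^1$ up to a uniformly random time $u$, and $\pi^1+N(\pi^{u+1}-\pi^u)$ afterwards. Averaged over $u$, the policy played in episode $n$ is exactly $\pi^n$. The policy played also stays within a constant factor of $\pi^1$, so it continues to explore. Rejection sampling then makes the data seen by the virtual learner independent of $u$.

This controls the expected regret, but the fluctuations caused by the cuts could still add up to $K/\sqrt J$. To cancel them we increase the step size within each phase, which creates a negative regret term proportional to their variance. That term arises on the comparator's states, whereas the variance arises on the learner's. We transfer it with a bonus, as Luo et al. (2021) and Sherman et al. (2023) do for positive terms.

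Finally, multiplying an increment by $N$ requires bounded $Q$-estimates. We obtain them by unregularized least squares over a window whose length depends on the state-action pair being evaluated.

### 1.1 Additional Related Work

**Batches and switching costs.** Esfandiari et al. (2021) found the minimax regret of adversarial multi-armed bandits with predetermined batch sizes, and Theorem 2 extends their rate to linear MDPs. Under full information, the rate $\sqrt K+K/J$ is known from lazy algorithms (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018; Sherman and Koren, 2021). These algorithms hold a single action for a long time. Under bandit feedback, charging for changes of action or of deterministic policy forces a total cost of order $K^{2/3}$ (Dekel et al., 2014; Shi et al., 2023). Our policies, like those of Sherman et al. (2023), are stochastic.

**Sources of the tools we use.** Deliberately delaying feedback in order to evaluate a policy on fresh episodes is due to Kulkarni et al. (2026). Our estimator is a bounded implementation of that idea. Waiting until a feature has been covered is in the spirit of geometric resampling (Neu and Bartók, 2013). Rescaling one randomly chosen increment resembles the randomized midpoint method (Shen and Lee, 2019). Increasing step sizes were used to create negative regret by Agarwal et al. (2017), and to prove high-probability bounds by Lee et al. (2020).

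## 2 Problem Setup

**Linear MDPs with adversarial costs.** The MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, transition kernels $\mathbb P_h$ and initial state $s_1$. A policy $\nu$ specifies a distribution $\nu_h(\cdot|s)$ over actions for each $h$ and $s$. We write $\mathbb P_hV(s,a)$ for the mean of $V$ under $\mathbb P_h(\cdot|s,a)$.

**Assumption 1** (Jin et al., 2020). There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown vectors $\psi_h$ of finite signed measures, and unknown $c_h^k\in\mathbb R^d$ such that
$$\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\psi_h(\cdot),\qquad \ell_h^k(s,a)=\phi(s,a)^\top c_h^k\in[-1,1].$$
The adversary fixes all $c_h^k$ in advance. It knows the algorithm but not its random bits.

**Protocol 1: Interaction with $J$ blocks.**

1. The learner partitions $[K]$ into at most $J$ intervals, possibly at random. We call this partition its *schedule*.
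2. At the start of each interval, it commits to one policy for all episodes of that interval.
3. At the end of the interval, it receives the trajectories and the costs of the state-action pairs visited.

**Learning objective.** Let $\mathbb E^\nu$ denote expectation over a fresh trajectory $(s_h,a_h)_{h\le H}$ of the policy $\nu$, with all functions inside the expectation held fixed. Let $V^{k,\nu}=\mathbb E^\nu[\sum_h\ell_h^k(s_h,a_h)]$, and let $\pi^\star$ minimize $\sum_kV^{k,\nu}$. If $\rho^k$ is the policy played in episode $k$, then
$$\mathrm{Regret}=\sum_{k=1}^K\big(V^{k,\rho^k}-V^{k,\pi^\star}\big).$$

**Additional notation.** The symbol $O(\cdot)$ hides absolute constants only. The symbol $\widetilde O(\cdot)$ also hides logarithms of $K,H,d,A$ and of the inverse failure probability.

## 3 Algorithm and Main Result

Algorithm 1 runs in $P=\lceil K/N\rceil$ phases of $N$ episodes. Within a phase we number the episodes $n=1,\dots,N$ and omit the phase index. Each phase starts from an *anchor* policy $\mu$. The parameters are
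$$\eta=\frac1{96H^2N},\qquad \eta_n=\frac{4N\eta}{2N-n}\quad(n\in[N]),\qquad \beta_n=\frac1{\eta_{n-1}}-\frac1{\eta_n}\quad(n\in[N+1]),$$
with the conventions $\eta_0=\eta$ and $1/\eta_{N+1}=0$. They satisfy
$$2\eta\le\eta_n\le4\eta\ \ (n\in[N]),\qquad \beta_1\ge\frac1{2\eta},\qquad \beta_n\ge\frac1{4N\eta},\qquad \sum_{n=1}^{N+1}\beta_n=\frac1\eta. \tag{1}$$

**Algorithm 1: Policy optimization with randomly partitioned blocks.**

Draw independent uniform *cuts* $u_1,\dots,u_H\in[N]$ for every phase. Initialize $\mu$ to be uniform and $b\equiv0$. In each phase, set $\pi^1=\mu$ and repeat steps 1–4 for $n=1,\dots,N$.

1. Play the policy
$$\rho_h^n=\mu_h+\mathbf 1\{n>u_h\}\,N\big(\pi_h^{u_h+1}-\pi_h^{u_h}\big),\qquad h\in[H].$$
2. *Keep* the episode with probability $\frac12\prod_h\mu_h(a_h^n|s_h^n)/\rho_h^n(a_h^n|s_h^n)$. Otherwise discard it.
3. Define $\widehat Q^n$ by Algorithm 2. Set $\widehat V^n_{H+1}=0$ and
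$$\widehat V_h^n(s)=\langle\pi_h^n(\cdot|s),\widehat Q_h^n(s,\cdot)\rangle+b_h(s).$$
4. Set $\pi_h^{n+1}(a|s)\propto\pi_h^n(a|s)\exp(-\eta_n\widehat Q_h^n(s,a))$.

At the end of the phase, define
$$\mu_h^+(a|s)\propto\mu_h(a|s)\exp\Big(-\eta\sum_{n=1}^N\widehat Q_h^n(s,a)\Big),\qquad g_h(s)=\sum_{n=1}^{N+1}\beta_n\,\mathrm{KL}\big(\mu_h^+(\cdot|s)\,\|\,\pi_h^n(\cdot|s)\big).$$
The next phase uses the anchor $\mu^+$ and the bonus $b=g/(12N)$.

**Randomly partitioned blocking.** Each layer splits the phase in two at its own cut, so a phase consists of at most $H+1$ blocks. The policy $\pi^{u+1}$ depends only on the first $u$ episodes. Steps 2–4 can therefore be postponed to the end of the current block, as Protocol 1 requires. Lemma 4 verifies that steps 1 and 2 define valid probabilities.

**Theorem 1.** *For every $N\ge1$ and $\delta\in(0,1)$, Algorithm 1 uses at most $(H+1)\lceil K/N\rceil$ blocks, and with probability at least $1-\delta$,*
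$$\mathrm{Regret}=O\Big(H^3N\log\frac A\delta+dH^4\Big\lceil\frac KN\Big\rceil\log^3(2N)\Big).$$
*Consequently, for every $J\ge1$ there is a polynomial-time learner with at most $J$ blocks whose regret, with high probability and in expectation, is*
$$\widetilde O\big(H^{7/2}\sqrt{dK}+H^4K/J\big).$$

For example, suppose that each policy change costs $\omega>0$. Taking $J=\lceil H^2\sqrt{K/\omega}\rceil$ bounds the sum of regret and switching costs by $\widetilde O(H^{7/2}\sqrt{dK}+H^2\sqrt{\omega K})$.

### 3.1 Obtaining Bounded $Q$ Estimates

Set
$$L=\lceil\log_2(2N)\rceil,\qquad \kappa=\frac1{18H^2L},\qquad B_h=3(H-h+1).$$
We say that vectors $x_1,\dots,x_t$ *cover* $x$ if $x=\sum_i\alpha_ix_i$ for some $\alpha$ with $\|\alpha\|^2\le\kappa$. Covering does not depend on the order of the vectors, and it is preserved when vectors are added.

**Algorithm 2: Delayed least squares, evaluated at $(n,h,s,a)$.**

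1. For each episode $i\le n$ of the phase, let $x_i=\phi(s_h^i,a_h^i)$ if it was kept, and $x_i=0$ otherwise.
2. Split $x_1,x_2,\dots$ into consecutive nonempty segments, ending each as soon as it covers $\phi(s,a)$. Let $D=D_h(s,a)$ be the index at which the $L$-th segment ends.
3. If $n<2D$, or if $x_{n-D+1},\dots,x_n$ do not cover $\phi(s,a)$, return $\widehat Q^n_h(s,a)=-B_h$. This includes the case where $L$ segments have not yet ended.
4. Otherwise, let $\alpha$ be the minimum-norm solution of $\sum_{i=n-D+1}^n\alpha_ix_i=\phi(s,a)$. Return
$$\widehat Q_h^n(s,a)=\operatorname{clip}_{[-B_h,B_h]}\ \sum_{i=n-D+1}^n\alpha_i\Big(\ell_h^i(s_h^i,a_h^i)+\widehat V_{h+1}^{n-D}(s_{h+1}^i)\Big).$$

Step 4 is ordinary least squares on the last $D$ episodes. Discarded episodes receive weight zero, and the value function in the target predates the window. The delay may be long for some pairs, but on the learner's own trajectories its average, capped at $N$, is $\widetilde O(dH^2)$.

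### 3.2 Running Time

Layer $h$ needs $\widehat V_{h+1}$ only at states that have been observed. We store these values for all observed states and all past episodes, which takes $O(HK^2)$ numbers. To evaluate a policy or bonus at a new state, we replay the updates at that state using the stored values. The total cost is $\mathrm{poly}(K,H,d,A)$ arithmetic operations.

## 4 Deterministic Schedules and Lower Bounds

For a deterministic schedule, use blocks of length $\tau=\lceil K/J\rceil$ and let $N$ be a multiple of $\tau$. Replace step 1 of Algorithm 1 by $\rho^n=\pi^{n'}$, where $n'$ is the first episode of the block containing $n$.

**Theorem 2.** *For $J\le K$ and a suitable $N$, this variant satisfies*
$$\mathbb E[\mathrm{Regret}]=\widetilde O\big(H^{7/2}\sqrt{dK}+H^2K/\sqrt J\big).$$

The next result follows from standard constructions. It shows that both theorems have the right dependence on $d$, $K$ and $J$.

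**Theorem 3.** *Let $K\ge d\ge2$ and $A=d$. There are linear dynamics, known to the learner, for which the following hold.*

*(a) Every learner that changes its policy fewer than $J$ times has expected regret $\Omega(H\sqrt{dK}+HK/J)$ on some cost sequence. This holds even with immediate feedback and data-dependent switching times.*

*(b) Every learner with a deterministic schedule of at most $J$ blocks has expected regret $\Omega(H\sqrt{dK}+HK/\sqrt J)$ on some cost sequence.*

The adversary in Theorem 1 must be oblivious. One that observes the current policy can force regret $\Omega(K/\sqrt J)$ with two actions, by the one-dimensional lower bound of Chen et al. (2020). Thus the two adversaries discussed by Sherman et al. (2023) have different power under a budget on policies.

## 5 Analysis Overview

We append zero-cost episodes so that the last phase is complete, which does not change the regret. Define the Bellman error and the estimated advantage by
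$$e_h^n=\widehat Q_h^n-\ell_h^n-\mathbb P_h\widehat V_{h+1}^n,\qquad \widehat A_h^n(s,a)=\widehat Q_h^n(s,a)-\langle\pi_h^n(\cdot|s),\widehat Q_h^n(s,\cdot)\rangle.$$
Telescoping $\widehat V_h^n(s_h)$ along a trajectory of any policy $\nu$ gives the extended value difference identity (Cai et al., 2020; Shani et al., 2020):
$$\widehat V_1^n(s_1)-V^{n,\nu}=\sum_h\mathbb E^\nu\big[-\widehat A_h^n+b_h+e_h^n\big].$$
Apply it with $\nu=\pi^\star$ and with $\nu=\rho^n$, subtract, and sum over all phases $p$ and episodes $n$. This yields
$$\mathrm{Regret}=\mathrm{OMD}+\sum_{p=1}^P\big(\mathrm{Bias1}_p+\mathrm{Bias2}_p+\mathrm{Cut}_p\big)-\mathrm{Bonus}, \tag{2}$$
where
$$\mathrm{OMD}=\sum_{p,n,h}\mathbb E^{\pi^\star}[b_h-\widehat A_h^n],\qquad \mathrm{Bonus}=\sum_{p,n,h}\mathbb E^{\rho^n}[b_h],$$
$$\mathrm{Bias1}_p=\sum_{n,h}\mathbb E^{\pi^\star}[e_h^n],\qquad \mathrm{Bias2}_p=-\sum_{n,h}\mathbb E^{\rho^n}[e_h^n],\qquad \mathrm{Cut}_p=\sum_{n,h}\mathbb E^{\rho^n}[\widehat A_h^n].$$

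Let $\mathbb E_p$ denote expectation given everything that happened before phase $p$. The cuts of phase $p$ and of later phases are not part of this conditioning. Write $\bar D_h=\min\{D_h,N\}$, and set
$$\Delta_p^\star=\sum_h\mathbb E_p\mathbb E^{\pi^\star}[\bar D_h],\qquad \Delta_p=\sum_h\mathbb E_p\mathbb E^{\mu}[\bar D_h],\qquad G_p=\sum_h\mathbb E^\mu[g_h].$$

**Bounding the OMD term.** The increasing step sizes lower the local regret at $s$ by $g_h(s)$ in each phase. This pays for the bonus of the following phase.

**Lemma 1.** *On every run, $\mathrm{OMD}\le H\log(A)/\eta+3HP$.*

**Bounding the bias terms.** After the waiting period, the estimates are nearly unbiased for slightly outdated targets. During the waiting period they are strictly optimistic. The resulting negative drift absorbs the variance on the comparator's trajectories, where delays may be long.

**Lemma 2.** *We have $\Delta_p\le38dH^3L^3$, and*
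$$\mathbb E_p[\mathrm{Bias1}_p]\le-\Delta_p^\star+O(H^2),\qquad \mathbb E_p[\mathrm{Bias1}_p^2]=O(H^3N\Delta_p^\star),$$
$$\mathbb E_p[\mathrm{Bias2}_p]\le O(H\Delta_p),\qquad \mathbb E_p[\mathrm{Bias2}_p^2]=O(H^3N\Delta_p).$$

**Bounding the cut term.** The cut term has mean zero. Its variance is large only if partial sums of the advantages are large. In that case the virtual policy has moved, so $G_p$ is large as well.

**Lemma 3.** *We have $\mathbb E_p[\mathrm{Cut}_p]=0$ and $\mathbb E_p[\mathrm{Cut}_p^2]=O(H^3N\,\mathbb E_p[G_p]+H^2)$. On every run, $0\le G_p\le11HN$ and*
$$\mathrm{Bonus}\ge\frac1{30}\sum_{p=1}^PG_p-HN.$$

**Concluding the proof.** Every variance above is $O(H^3N)$ times a quantity that is either small or appears with a negative sign in (2). An exponential supermartingale therefore bounds the total upward deviation by $O(H^3N\log(1/\delta))$, with no factor of $\sqrt P$. The details are in Appendix B.

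## A Analysis Preliminaries

Unless we sum over phases, we fix a phase $p$ and condition on its past. The anchor $\mu$ and bonus $b$ are then fixed. For a trajectory $(s_h,a_h)_{h\le H}$ and a policy $\nu$, let
$$R(\nu)=\prod_{h=1}^H\frac{\nu_h(a_h|s_h)}{\mu_h(a_h|s_h)},\qquad\text{so that}\qquad \mathbb E^\nu[f]=\mathbb E^\mu[R(\nu)f].$$
If two distributions satisfy $|z|\le1$ for $z=\log(\nu/\nu')$, then the formula $\mathrm{KL}(\nu\|\nu')=\langle\nu,z+e^{-z}-1\rangle$ gives
$$\tfrac13\langle\nu,z^2\rangle\le\mathrm{KL}(\nu\|\nu')\le\langle\nu,z^2\rangle. \tag{3}$$

**Lemma 4 (Stability).** *The following hold pointwise.*

*(i) $|\log(\pi_h^{n+1}/\pi_h^n)|\le\frac1{4HN}$, $\ |\log(\pi_h^n/\mu_h)|\le\frac1{4H}$, and $|\log(\mu_h^+/\mu_h)|\le\frac1{16H}$.*

*(ii) $\rho^n$ is a policy, $|\rho_h^n/\mu_h-1|\le\frac1{2H}$, and $R(\rho^n)\ge\frac12$.*

*(iii) $R(\pi^n)\in[\frac12,2]$ and $|R(\pi^{n+1})-R(\pi^n)|\le\frac1N$.*

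*(iv) $0\le g_h\le11N$, $\ 0\le b_h\le1$, and $|\widehat V_{h+1}^n|\le B_h-2$.*

*Proof.* Since $|\widehat Q|\le3H$, one update changes a log-probability by at most $6H\eta_n\le24H\eta=1/(4HN)$. The anchor update changes it by at most $6H\eta N=1/(16H)$. This proves (i).

By (i),
$$N|\pi_h^{u+1}-\pi_h^u|\le\frac{e^{1/4}}{4H}\,\mu_h\le\frac{\mu_h}{2H}.$$
The increment sums to zero over actions, and $(1-\frac1{2H})^H\ge\frac12$. This proves (ii). Part (iii) follows from $|\log R(\pi^n)|\le\frac14$ and $|\log R(\pi^{n+1})-\log R(\pi^n)|\le\frac1{4N}$.

Finally, $|\log(\mu_h^+/\pi_h^n)|\le\frac1{3H}$. By (1) and (3), $g_h\le1/(9H^2\eta)\le11N$. The same bound for the previous phase gives $b_h\le1$, and hence $|\widehat V_{h+1}^n|\le B_{h+1}+1=B_h-2$. ∎

The *record* of an episode is its trajectory if the episode is kept, and the symbol $\perp$ otherwise. Let $\mathcal F_n$ be generated by the first $n$ records of the phase. Both $\widehat Q^n$ and $\pi^{n+1}$ are $\mathcal F_n$-measurable, and so is $\widehat V^n$.

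**Lemma 5 (Records).** *The records of a phase are i.i.d. and independent of its cuts. Each equals $\perp$ with probability $\frac12$, and is otherwise a trajectory of $\mu$.*

*Proof.* Condition on the cuts and on everything before episode $n$. The probability that this episode is kept and its trajectory lies in a set $E$ is
$$\mathbb E^{\rho^n}\Big[\frac{\mathbf 1_E}{2R(\rho^n)}\Big]=\tfrac12\,\mathbb E^\mu[\mathbf 1_E].$$
This does not depend on the conditioning. ∎

**Lemma 6 (Cuts).** *Fix the records of the phase and a trajectory, and let $\mathbb E_u$ average over the cuts. Then $\mathbb E_u[R(\rho^n)]=R(\pi^n)$. Moreover, let $y_1,\dots,y_N$ be numbers that do not depend on the cuts, and let $T(u)=\sum_{n>u}y_n$. Then*
$$\mathbb E_u\Big(\sum_{n=1}^NR(\rho^n)y_n\Big)^2\le2T(0)^2+\frac2N\sum_{u=1}^NT(u)^2.$$

*Proof.* The records determine the virtual policies. By Lemma 5, the cuts remain independent and uniform given the records. Therefore
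$$\mathbb E_u[\rho_h^n]=\mu_h+\sum_{u<n}(\pi_h^{u+1}-\pi_h^u)=\pi_h^n.$$
Independence across layers gives the first claim.

For the second, write $R(\rho^n)=\prod_h(1+\theta_h\mathbf 1\{n>u_h\})$, where $|\theta_h|\le\frac1{2H}$. Switch the factors on in increasing order of $u_h$. Every partial product is at most $2$, so
$$R(\rho^n)=1+\sum_h\gamma_h\mathbf 1\{n>u_h\},\qquad|\gamma_h|\le1/H,$$
with $\gamma_h$ independent of $n$. It follows that
$$\Big|\sum_nR(\rho^n)y_n\Big|\le|T(0)|+\frac1H\sum_h|T(u_h)|.$$
Square this, apply Cauchy–Schwarz, and average over the cuts. ∎

## B Theorem Proofs

### B.1 Proof of Theorem 1

Let $Z_p=\mathrm{Bias1}_p+\mathrm{Bias2}_p+\mathrm{Cut}_p-G_p/30$. By (2) and Lemmas 1 and 3,
$$\mathrm{Regret}\le96H^3N\log A+3HP+HN+\sum_pZ_p.$$
Both $|e_h^n|$ and $|\widehat A_h^n|$ are at most $6H$, so $|Z_p|\le19H^2N$. Lemmas 2 and 3 give an absolute constant $C\ge1$ such that
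$$\mathbb E_p[Z_p]\le-\Delta_p^\star-\tfrac1{30}\mathbb E_p[G_p]+O(H\Delta_p+H^2),$$
$$\mathbb E_p[Z_p^2]\le CH^3N\big(\Delta_p^\star+\Delta_p+\mathbb E_p[G_p]+1\big).$$
Here we used $G_p^2\le11HN\,G_p$.

Take $\lambda=1/(30CH^3N)$. Then $\lambda|Z_p|\le1$, and
$$\mathbb E_p[Z_p+\lambda Z_p^2]\le\Gamma$$
for a deterministic $\Gamma=O(dH^4L^3)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E_p[e^{\lambda Z_p}]\le e^{\lambda\Gamma}$. Iterating over the phases and applying Markov's inequality shows that, with probability at least $1-\delta$,
$$\sum_pZ_p\le P\Gamma+\lambda^{-1}\log(1/\delta).$$
This proves the first claim. Integrating the tail gives the corresponding bound in expectation.

For the second claim, if $J\le H$ or $K<dH$, then playing one arbitrary policy suffices, because the regret is at most $2HK$. Otherwise let $P_0=\lfloor J/(H+1)\rfloor\ge J/(4H)$ and
$$N=\max\{\lceil K/P_0\rceil,\lceil\sqrt{dHK}\rceil\}.$$
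There are at most $(H+1)P_0\le J$ blocks. Substituting $N=O(HK/J+\sqrt{dHK})$ and $P=O(\sqrt{K/(dH)})$ completes the proof. ∎

### B.2 Proof of Theorem 2

By Lemma 4(iii), the keeping probabilities remain valid, and Lemma 5 holds with the same proof. The records and virtual policies therefore have the same law as under Algorithm 1.

Apply (2) with $\pi^n$ in place of $\rho^n$. The cut term vanishes and the bonus term is nonnegative. By Lemma 6, the second bias term has the same mean as before. Lemmas 1 and 2 thus bound the expected regret of the virtual policies by $O(H^3N\log A+dH^4L^3P)$. Lemma 4(iii) also gives
$$|V^{n,\pi^{n'}}-V^{n,\pi^n}|\le H\,\mathbb E^\mu|R(\pi^{n'})-R(\pi^n)|\le H\tau/N.$$
Hence
$$\mathbb E[\mathrm{Regret}]=O\big(H^3N\log A+dH^4L^3\lceil K/N\rceil+HK\tau/N\big).$$

We may assume $K\ge dH$ and $\tau\le K/H^2$, since otherwise the bound $2HK$ suffices. Let $N$ be the least multiple of $\tau$ that is at least $\sqrt{dHK}+\sqrt{K\tau}/H$. Rounding up at most doubles this quantity, because $\tau\le\sqrt{K\tau}/H$. The claim follows from $\tau\le2K/J$. ∎

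### B.3 Proof of Theorem 3

Let action $a\in[d]$ lead from $s_1$ to an absorbing state $v_a$. Let $\phi(s_1,a)$ and $\phi(v_a,\cdot)$ both equal the $a$-th basis vector, and use the same cost vector $c^k$ in all layers. This is a $d$-armed bandit with losses multiplied by $H$. For $K\ge d$, its minimax regret is at least $H\sqrt{dK}/20$ (Auer et al., 2002, Theorem 5.1).

For the other terms, take $c^k=y_k(1,-1,0,\dots,0)$ and let $x_k=\rho^k_1(1|s_1)-\rho^k_1(2|s_1)\in[-1,1]$. Then
$$\mathrm{Regret}=H\Big(\sum_kx_ky_k+\Big|\sum_ky_k\Big|\Big).$$
For independent random signs $\sigma_j$, Hölder's inequality and the fourth moment give $\mathbb E|\sum_jn_j\sigma_j|\ge(\sum_jn_j^2/3)^{1/2}$.

For (b), let $y_k$ be constant on each block, with an independent sign for each block. Then $\mathbb E[x_ky_k]=0$. The squared block lengths sum to at least $K^2/J$, so the expected regret is at least $HK/\sqrt{3J}$.

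For (a), we follow Altschuler and Talwar (2018). If $K<27J^2$, independent signs in all episodes give expected regret at least $H\sqrt{K/3}\ge HK/(9J)$. Otherwise use $M=27J^2$ segments of length $m=\lfloor K/M\rfloor$, each with an independent sign, followed by zeros.

The first policy of a segment is independent of that segment's sign, so keeping it throughout has expected loss zero. Changing it gains at most $2Hm$, and this happens in fewer than $J$ segments. The expected regret is therefore at least
$$Hm\big(\sqrt{M/3}-2J\big)=HmJ\ge\frac{HK}{54J}.$$

In each construction, some fixed cost sequence attains at least the average. Taking the larger of the two applicable lower bounds proves each part. ∎

## C Regret Terms Proofs

Fix $h$ and $s$, and omit them from the notation. The update in step 4 implies that, for every distribution $\nu$ on $\mathcal A$,
$$\langle\widehat Q^n,\pi^n-\nu\rangle=\frac{\mathrm{KL}(\nu\|\pi^n)-\mathrm{KL}(\nu\|\pi^{n+1})}{\eta_n}+r_n,\qquad r_n=\frac{\mathrm{KL}(\pi^n\|\pi^{n+1})}{\eta_n}. \tag{4}$$
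By (3) and Lemma 4(i), $0\le r_n\le(4HN)^{-2}/(2\eta)=3/N$.

### C.1 OMD Term

*Proof of Lemma 1.* Summing (4) with $\nu=\mu^+$ gives
$$\sum_n\langle\widehat Q^n,\pi^n-\mu^+\rangle\le\frac{\mathrm{KL}(\mu^+\|\mu)}{\eta_1}-\sum_{n=2}^{N+1}\beta_n\mathrm{KL}(\mu^+\|\pi^n)+3.$$
The definition of $\mu^+$ gives
$$\sum_n\langle\widehat Q^n,\mu^+-\pi^\star\rangle=\frac{\mathrm{KL}(\pi^\star\|\mu)-\mathrm{KL}(\pi^\star\|\mu^+)-\mathrm{KL}(\mu^+\|\mu)}\eta.$$
Adding the two,
$$\sum_n\langle\widehat Q^n,\pi^n-\pi^\star\rangle\le\frac{\mathrm{KL}(\pi^\star\|\mu)-\mathrm{KL}(\pi^\star\|\mu^+)}\eta-g+3.$$
The bonuses at $s$ in the next phase total $Nb=g/12\le g$. Now sum over the phases. The divergences telescope to at most $\log A$, and the terms $-g$ cancel the bonuses. Averaging over the states of $\pi^\star$ and summing over $h$ proves the lemma. ∎

### C.2 Bias Terms

*Proof of Lemma 2.* We use Lemmas 7 and 9 from Appendix D. The bound on $\Delta_p$ is Lemma 7 summed over $h$.

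The policy $\pi^\star$ is deterministic as a function of the cost sequence, which is fixed. We may therefore integrate Lemma 9(a) over its trajectories, and this bounds the mean of $\mathrm{Bias1}_p$. Cauchy–Schwarz and Lemma 9(c) give
$$\mathbb E_p[\mathrm{Bias1}_p^2]\le H\sum_h\mathbb E^{\pi^\star}\mathbb E_p\Big(\sum_ne_h^n\Big)^2=O(H^3N\Delta_p^\star).$$

Next, write
$$\mathrm{Bias2}_p=-\sum_h\mathbb E^\mu\Big[\sum_nR(\rho^n)e_h^n\Big].$$
The errors depend only on the records. By Lemma 6, we may replace $R(\rho^n)$ by $R(\pi^n)$ when taking the mean. For each fixed trajectory, Lemma 4(iii) shows that the weights $w^n=R(\pi^n)$ satisfy the hypotheses of Lemma 9(b). Hence $\mathbb E_p[\mathrm{Bias2}_p]\le O(H\Delta_p)$.

Finally, Cauchy–Schwarz, Lemma 6 and Lemma 9(c) give
$$\mathbb E_p[\mathrm{Bias2}_p^2]\le H\sum_h\mathbb E^\mu\mathbb E_p\Big(\sum_nR(\rho^n)e_h^n\Big)^2=O(H^3N\Delta_p).\qquad∎$$

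### C.3 Cut and Bonus Terms

*Proof of Lemma 3.* We have
$$\mathrm{Cut}_p=\sum_h\mathbb E^\mu\Big[\sum_nR(\rho^n)\widehat A_h^n\Big].$$
By Lemma 6, its average over the cuts is $\sum_{n,h}\mathbb E^{\pi^n}[\widehat A_h^n]=0$.

For the second moment, fix $h,s,a$. Let $z_n=\log(\mu^+(a)/\pi^n(a))$ and $T(u)=\sum_{n>u}\widehat A^n(a)$. Taking $\nu$ in (4) to be the point mass at $a$ gives
$$\widehat A^n(a)=\frac{z_{n+1}-z_n}{\eta_n}-r_n.$$
Summation by parts shows that, for $0\le u<N$,
$$T(u)=-\frac{z_{u+1}}{\eta_{u+1}}+\sum_{n=u+2}^{N+1}\beta_nz_n-\sum_{n>u}r_n.$$
Also $T(N)=0$. By (1) and Cauchy–Schwarz, for all $0\le u\le N$,
$$T(u)^2\le\frac{3z_{u+1}^2}{\eta^2}+\frac3\eta\sum_n\beta_nz_n^2+27.$$
The lower bounds on $\beta_1$ and $\beta_n$ in (1) now imply
$$T(0)^2+\frac1N\sum_{u=1}^NT(u)^2=O\Big(\frac1\eta\sum_n\beta_nz_n^2+1\Big).$$

Since $\mu\le e^{1/16}\mu^+$, inequality (3) gives $\langle\mu,z_n^2\rangle\le4\,\mathrm{KL}(\mu^+\|\pi^n)$. The average of the last display over $a\sim\mu$ is therefore $O(g_h(s)/\eta+1)$. Cauchy–Schwarz and Lemma 6 yield
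$$\mathbb E_u[\mathrm{Cut}_p^2]\le H\sum_hO\big(\mathbb E^\mu[g_h]/\eta+1\big)=O(H^3N\,G_p+H^2).$$
Averaging over the records proves the variance bound.

Lemma 4(iv) gives $0\le G_p\le11HN$. Every policy played in phase $p+1$ has trajectory density at least $\frac12$ relative to $\mu^+$, and thus at least $\frac12e^{-1/16}$ relative to $\mu$. Phase $p+1$ therefore contributes at least
$$\tfrac12e^{-1/16}\,\frac{G_p}{12}\ge\frac{G_p}{30}$$
to the bonus term. Only $G_P/30\le HN$ is left unmatched. ∎

## D Delayed Least Squares Proofs

Extend the records of the phase to an infinite i.i.d. sequence, so that $D\in\mathbb N\cup\{\infty\}$ is always defined. This changes neither the algorithm nor $\bar D$. Note that $\{D=t\}\in\mathcal F_t$. For fixed $h,s,a$, let $q(t)$ be the probability that the layer-$h$ features of $t$ records fail to cover $\phi(s,a)$.

**Lemma 7 (Delays).** *For every $h,s,a$,*
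$$\mathbb E_p[q(D)\mathbf 1\{D<\infty\}]\le2^{-L}.$$
*For every $h$, we have $\mathbb E_p\mathbb E^\mu[\bar D_h]\le38dH^2L^3$.*

*Proof.* The variable $D$ is distributed as a sum of $L$ independent copies of a variable $X\ge1$ with $\Pr(X>t)=q(t)$ for $t\ge1$. Adding vectors preserves covering, so $q(t+t')\le q(t)q(t')$. If $X'$ is an independent copy of $X$, then
$$\mathbb E_p[q(D)\mathbf 1\{D<\infty\}]\le\big(\mathbb E[q(X)\mathbf 1\{X<\infty\}]\big)^L=\Pr(X'>X)^L\le2^{-L}.$$

For the second claim we use a standard leave-one-out argument. Let $x_0,\dots,x_t$ be the features of $t+1$ records, and let $\Pi$ be the orthogonal projection onto the row space of the matrix with these columns. Then $x_0=\sum_i\Pi_{i0}x_i$ and $\sum_i\Pi_{i0}^2=\Pi_{00}$.

If $\Pi_{00}<1$, rearranging expresses $x_0$ through $x_1,\dots,x_t$ with coefficients of squared norm $\Pi_{00}/(1-\Pi_{00})$. So if the other vectors fail to cover $x_0$, then $\Pi_{00}>\kappa/(1+\kappa)$. Exchangeability and $\operatorname{tr}\Pi\le d$ bound the probability of this event by $(1+1/\kappa)d/(t+1)$.

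With probability $\frac12$, the vector $x_0$ is the layer-$h$ feature of a trajectory of $\mu$. Consequently,
$$\mathbb E^\mu[\Pr(X>t)]\le\frac{2(1+1/\kappa)d}{t+1}\le\frac{38dH^2L}{t+1}.$$
This also holds for $t=0$. To finish, use $\mathbb E_p[\bar D]\le L\sum_{t=0}^{N-1}\Pr(X>t)$ and $\sum_{t=1}^N1/t\le L$. ∎

From now on fix $h,s,a$. Abbreviate
$$Q^n=\widehat Q_h^n(s,a),\qquad \ell^n=\ell_h^n(s,a),\qquad f^n=\mathbb P_h\widehat V_{h+1}^n(s,a),\qquad e^n=Q^n-\ell^n-f^n.$$
Call $n\in[N]$ *active* if $n\ge2D$. For active $n$, define
$$m^n=\frac1D\sum_{j=0}^{D-1}\ell^{n-j}+f^{n-D},\qquad \zeta^n=Q^n-m^n.$$
By Lemma 4(iv), $|m^n|\le B_h-1$ and $|\zeta^n|\le6H$.

**Lemma 8 (Near unbiasedness).** *Let $\epsilon(t)=6Hq(t)+e^{-L}$. If $n\ge2t$, then on the event $\{D=t\}$,*
$$\big|\mathbb E_p[\zeta^n\mid\mathcal F_{n-t}]\big|\le\epsilon(t).$$
*Moreover, $\mathbb E_p[\epsilon(D)\mathbf 1\{D<\infty\}]\le4H/N$.*

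*Proof.* Condition on $\mathcal F_{n-t}$. This fixes $m^n$ and the function $V=\widehat V_{h+1}^{n-t}$. By Assumption 1, $\mathbb P_hV=\phi^\top v$ for some vector $v$.

The features in the window $I=\{n-t+1,\dots,n\}$ are i.i.d. We may therefore generate them by drawing $x_1,\dots,x_t$ and placing $x_j$ in episode $\sigma(j)$, where $\sigma:[t]\to I$ is an independent uniform bijection. They fail to cover $\phi(s,a)$ with probability $q(t)$, which contributes at most $6Hq(t)$ to the bias.

Now condition on vectors $x_1,\dots,x_t$ that do cover it. The minimum-norm coefficient $\alpha_j$ of $x_j$ does not depend on $\sigma$. Relabel so that $|\alpha_1|\ge\dots\ge|\alpha_t|$. The estimate before clipping is
$$Y=\underbrace{\sum_j\alpha_jx_j^\top c_h^{\sigma(j)}}_{Y_1}+\underbrace{\sum_j\alpha_j\big(V(s_{h+1}^{\sigma(j)})-x_j^\top v\big)}_{Y_2}+f^{n-t}.$$

The costs are fixed and each $\sigma(j)$ is uniform, so $Y_1$ has mean $\frac1t\sum_{i\in I}\ell^i$. Reveal $\sigma(1),\sigma(2),\dots$ in order. The completions for two possible values of $\sigma(j)$ can be paired by a swap with some index $j'>j$. Such a swap changes $Y_1$ by at most $2|\alpha_j|+2|\alpha_{j'}|\le4|\alpha_j|$. The $j$-th increment of the Doob martingale of $Y_1$ therefore lies in an interval of length $4|\alpha_j|$.

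Given $\sigma$, the terms of $Y_2$ are independent and have mean zero. The $j$-th lies in an interval of length $2(3H-2)|\alpha_j|$. Hence $Y$ has mean $m^n$, and Hoeffding's lemma gives, for all real $\lambda$,
$$\mathbb E\,e^{\lambda(Y-m^n)}\le\exp\Big(\frac{\lambda^2\kappa}2\big(4+(3H-2)^2\big)\Big)\le e^{\lambda^2/(4L)}.$$
It follows that $\Pr(|Y-m^n|>y)\le2e^{-Ly^2}$. Since $|m^n|\le B_h-1$, clipping changes the mean by at most
$$\mathbb E(|Y-m^n|-1)_+\le\int_1^\infty2e^{-Ly^2}\,dy\le e^{-L}.$$

This proves the first claim. The second follows from Lemma 7, because $7H2^{-L}\le4H/N$. ∎

**Lemma 9 (Cumulative errors).** *The following hold.*

*(a) $\mathbb E_p\sum_ne^n\le-\mathbb E_p[\bar D]+4H$.*

*(b) If $w^n\in[0,2]$ is $\mathcal F_n$-measurable and $|w^{n+1}-w^n|\le1/N$, then $|\mathbb E_p\sum_nw^ne^n|=O(H\,\mathbb E_p[\bar D])$.*

*(c) For every fixed $u\in\{0,\dots,N\}$, $\ \mathbb E_p(\sum_{n>u}e^n)^2=O(H^2N\,\mathbb E_p[\bar D])$.*

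*Proof.* The number of inactive episodes is $M=\min\{2D-1,N\}$, which lies between $\bar D$ and $2\bar D$.

For (a), shifting the active indices down by any $j\le D$ gives a subset of $[N]$ that omits exactly $M$ indices. Since $|\ell^n|\le1$ and $|f^n|\le B_h-2$,
$$\sum_{n\text{ active}}m^n\le\sum_{n=1}^N(\ell^n+f^n)+M(B_h-1).$$
The inactive estimates sum to $-MB_h$. Thus
$$\sum_ne^n\le\sum_{n\text{ active}}\zeta^n-M,$$
and (a) follows from Lemma 8.

For (b) and (c), we first show that for every $u$ and all weights as in (b),
$$\Big|\sum_{n>u}w^ne^n-\sum_{n>u,\ n\text{ active}}w^{n-D}\zeta^n\Big|=O(H\bar D). \tag{5}$$
The inactive episodes contribute $O(HM)$. The remaining episodes form an interval $I$, and $D=\bar D$ if this interval is nonempty. Replacing $w^nQ^n$ by $w^{n-D}Q^n$ costs at most $3HD/N$ per episode.

Next, for any sequence with $|y_n|\le3H$ and any $0\le j\le D$,
$$\Big|\sum_{n\in I}\big(w^{n-D}y_{n-j}-w^ny_n\big)\Big|=O(HD).$$
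Indeed, replacing $w^{n-D}$ by $w^{n-j}$ costs at most $3HD/N$ per term, and the resulting sum telescopes to at most $2j$ terms. Apply this to $y=f$ with $j=D$, and to $y=\ell$ averaged over $0\le j<D$. This proves (5).

Part (b) follows from (5) with $u=0$. By Lemma 8, the second sum in (5) has mean at most $8H$ in absolute value, and $\bar D\ge1$.

For (c), take $w\equiv1$ and work on the event $\{D=t\}$ with $2t\le N$. Expand the square of $\sum\zeta^n$ over the active $n>u$. At most $2Nt$ pairs satisfy $|n-n'|<t$, and each contributes at most $36H^2$. If $n'\le n-t$, then $\zeta^{n'}$ is $\mathcal F_{n-t}$-measurable, so by Lemma 8 the pair contributes at most $6H\epsilon(t)$ in conditional expectation. Averaging over $D$ gives
$$\mathbb E_p\Big(\sum_{n>u,\ n\text{ active}}\zeta^n\Big)^2\le72H^2N\,\mathbb E_p[\bar D]+24H^2N.$$
Combining this with (5) and $1\le\bar D\le N$ proves (c). ∎
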